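# THE PRICE OF ADAPTIVE DESIGN POINTS FOR REJECTION ALGORITHMS

Claude

*Autonomous unpublished manuscript*

Key Words: Random variate generation, adaptive rejection sampling, transformed density rejection, optimal design points, interval splitting

## ABSTRACT

Adaptive rejection sampling chooses its design points at random while it generates variates. We determine what this costs asymptotically, compared with an optimal choice. The results hold for all $T_c$-concave densities with $c>-1$, without smoothness assumptions and on bounded or unbounded domains. Suppose that the second derivative of the transformed density does not vanish almost everywhere. Then, almost surely, the adaptive points have the same limiting distribution as the asymptotically optimal ones, but the area between hat and squeeze is larger by a factor that tends to an explicit constant, about 1.86. This constant depends neither on the density nor on $c$. The best constant for any method that never discards a point is about 1.126. We also prove the cube root law observed by Gilks and Wild: the number of density evaluations for $n$ variates, divided by $n^{1/3}$, converges almost surely. For log-concave densities the largest possible limit is about 3.02, and only the raised cosine distribution attains it.

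## 1. INTRODUCTION

Automatic rejection algorithms build a hat and a squeeze from the values of a density at some design points. There are two established ways to choose these points. Gilks and Wild (7) let the sampler do it: whenever the density has to be evaluated, the point of evaluation joins the design. Derflinger and Hörmann (6) compute the points in the set-up. For smooth densities on a compact interval they showed that the best points are asymptotically distributed according to the cube root of a weighted curvature.

Each method came with an empirical observation. In (7) the number of evaluations needed for $n$ variates was seen to grow roughly like $n^{1/3}$. In (6), on the basis of experiments in (9), optimal points are said to save about half of the evaluations that adaptively selected points require. This leads to the question of the present paper. Does the adaptive method put too many points into some parts of the domain, or does it find the right distribution and lose only through uneven spacing? And how does the loss depend on the density?

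We show that the loss is due to spacing alone, and that in the limit it does not depend on the density. The saving of optimal points tends to about 46 percent. This holds for every $T_c$-concave density, $c>-1$, whose transform has nonzero second derivative on a set of positive measure. The same analysis proves the cube root law and gives its constant, and a sharp inequality identifies the worst density.

We know of no earlier limit theorem for the design points of adaptive rejection sampling. The order $N^{-2}$ for deterministic refinement of tangents and chords was proved by Rote (12). Minimax rates for a different adaptive sampler, designed for Hölder densities, are given in (1). For an exact parabola with constant weight, the adaptive points form an interval splitting process of the kind studied by Brennan and Durrett (4) and Bertoin and Gnedin (2), and we use their formula for its moments. The work lies in passing from this model to densities that may have corners, linear pieces, singular curvature and unbounded tails.

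Section 2 fixes the notation. Section 3 finds the worst density, and Section 4 treats the areas of small cells. Section 5 contains the main theorem on adaptive points. Section 6 gives the two benchmarks, optimal designs and optimal nested designs. Section 7 lists numerical values.

## 2. TRANSFORMED DENSITY REJECTION WITH ADAPTIVE POINTS

Fix $c>-1$ and let $T(u)=u^c/c$, or $T(u)=\log u$ for $c=0$. Up to a linear change these are the transformations $T_c$ of Hörmann (8). Throughout the paper $f$ is a positive function on an open interval $D=(q,r)$, possibly unbounded, such that $F=\int_D f<\infty$ and $g=T\circ f$ is concave. We write $g'$ for the right derivative, which is itself differentiable almost everywhere. As in (6) we define

$$\theta(x)=-\frac{g''(x)}{24\,T'(f(x))}=-\frac{g''(x)f(x)^{1-c}}{24},\qquad I(W)=\int_W\theta^{1/3}dx,\qquad I=I(D).$$

Theorem 1 below shows that $I<\infty$. For $I>0$ the optimal partitioning function of (6) is $\tilde v=\theta^{1/3}/I$. We put $\lambda=\max(1,1/(1+c))$.

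A *design* is a finite set $P\subset D$. Its hat $h$ is $T^{-1}$ of the minimum of the tangents of $g$ at the points of $P$. (For $c<0$ let $T^{-1}(y)=\infty$ if $y\ge0$.) Its squeeze $s$ is $T^{-1}$ of the chord between neighbouring points, and is zero outside the extreme points.

We fix a starting design $P_0$ with integrable hat $h_0$ and put $\alpha_0=\int h_0/F$. As $c>-1$, an integrable $T$-concave function has no pole, so $f$ and $h_0$ are bounded. A starting design always exists: take points close to both ends of $D$ and a fine grid between them.

The *cells* of $P$ are the components $J$ of $D\setminus P$. The three *gaps* and their areas are

$$e_1=h-f,\quad e_2=f-s,\quad e_3=h-s,\qquad a_j(J)=\int_Je_j,\qquad A_j(P)=\sum_Ja_j(J).$$

On a cell the gaps depend only on its end points, and adding a design point never increases a gap. For a fixed design, $A_1/F$ is the expected number of rejections per variate and $A_3/F$ is the expected number of evaluations of $f$.

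The adaptive sampler starts from $P_0$. It draws $(x,u)$ uniformly below the current hat and accepts $x$ if $u<f(x)$. We consider two rules, numbered after the gap that triggers an update.

- *Rule $k=3$* adds $x$ to the design if $u>s(x)$, that is, whenever $f$ is evaluated. This is the rule of (7).
- *Rule $k=1$* adds $x$ only if it is rejected.

Let $P_n$ be the design after $n$ variates have been accepted, and let $N_n=|P_n|$. Under rule 3, $N_n$ is the total number of points at which $f$ has been evaluated.

## 3. THE WORST DENSITY

Let $H$ be a bounded integrable $T$-concave function on an interval, extended continuously to finite end points and scaled so that $\max H=1$. The maximum is attained on an interval $[m_-,m_+]$. We describe the part to the right of $m_+$, whose integral we call $F_+$. The left part, with integral $F_-$, is treated in the same way.

For $0<u<1$ let $X(u)$ be the length of $\{x>m_+:H(x)>u\}$. As a function of $y=T(u)$ it is concave and nonincreasing, and $X(1-)=0$. Hence $\rho=-dX/dy$ is a nonnegative, nondecreasing function of $u$. Define an angle $\varphi\in(0,\pi/2)$ and a measure $\mu$ on $(0,1)$ by

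$$u^{1+c}=\cos^2\varphi,\qquad d\mu=\frac{\sin^2\varphi}{1+c}\,d\rho .$$

Two applications of Fubini's theorem give

$$F_+=\int_0^1X\,du=\int_0^1u^c\rho\,du=\frac{\rho(0+)}{1+c}+\mu((0,1)).\tag{3.1}$$

THEOREM 1: Every $f$ as in Section 2 satisfies

$$I^3\le\frac{\pi^2}{6(1+c)}\,F .$$

Equality holds if and only if, up to location, scale and a constant factor, $f$ is given by

$$x=\int_0^\varphi(\cos\phi)^{2c/(1+c)}d\phi,\qquad f(x)=(\cos\varphi)^{2/(1+c)},\qquad|\varphi|<\pi/2.\tag{3.2}$$

Proof: Both sides are proportional to $f$, so we may take $H=f$. To the right of $m_+$ the function $g$ is strictly decreasing and locally bi-Lipschitz. Almost everywhere there we have $\rho=-1/g'$ and $d\rho/dy=-g''\rho^3$. Write $\rho_u,\mu_u,\varphi_u$ for derivatives with respect to $u$. Since $dy=u^{c-1}du$ and $\varphi_u^2=(1+c)^2u^{c-1}/(4\sin^2\varphi)$, we obtain

$$I((m_+,r))=\int_0^1\Big(\frac{\rho_u u^{c-1}}{24}\Big)^{1/3}du=\int_0^1\Big(\frac{\mu_u\,\varphi_u^2}{6(1+c)}\Big)^{1/3}du\le\Big(\frac{(\pi/2)^2F_+}{6(1+c)}\Big)^{1/3},$$

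by Hölder's inequality and (3.1). Adding the left part and using $F_-^{1/3}+F_+^{1/3}\le(4F)^{1/3}$ proves the inequality.

Equality holds exactly when $m_-=m_+$, $F_-=F_+$, and on both sides $\rho(0+)=0$ and $d\mu$ is a multiple of $|d\varphi|$. The last two conditions say that $\rho$ is a multiple of $\cot\varphi$. Integrating $dX=-\rho\,dy$ gives (3.2). This function is $T$-concave, as $g'$ is a negative multiple of $\tan\varphi$. ∎

For $c=0$ the extremal function is the raised cosine $\cos^2x$ on $(-\pi/2,\pi/2)$. For $c=-1/2$ it is Student's $t_3$, and for $c=1$ it is the semicircle. In the last two cases the inequality also follows from Blaschke's affine isoperimetric inequality (3), by passing to the ratio-of-uniforms region or by reflecting the graph. In general $I$ is a weighted affine length; see (13) for such functionals.

We also need a discrete form of the inequality.

LEMMA 1: Let $P\supset P_0$ have hat $h$, and let $W$ be an interval formed by consecutive cells of $P$. Then

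$$\sum_{J\subset W}a_3(J)^{1/3}\le6\Big(\lambda\int_Wh\Big)^{1/3}.$$

Proof: After scaling, take for $H$ the restriction of $h$ to $W$. Set aside the two outer cells of $D$ and the cells containing $m_-$ or $m_+$. These at most four cells contribute at most $(16\int H)^{1/3}$. The remaining cells inside $[m_-,m_+]$ have area zero.

Consider a remaining cell to the right of $m_+$. Let $u_1<u_2$ be the values of $H$ at its ends, and $\varphi_1>\varphi_2$ the corresponding angles. Horizontal slicing shows that $a_3(J)=\int_{u_1}^{u_2}(X-\bar X)\,du$, where $\bar X$ interpolates $X$ at $u_1,u_2$ linearly in $y$.

Put $\Phi=u^{1+c}/(1+c)$, so that $d\Phi/dy=u$, and define $\bar\Phi$ in the same way as $\bar X$. Two integrations by parts give

$$a_3(J)=\int_{(u_1,u_2)}(\bar\Phi-\Phi)\,d\rho .$$

The slope of $\bar\Phi$ is at least $u_1$. Therefore

$$\bar\Phi(u)-\Phi(u)\le\int_{T(u)}^{T(u_2)}\Big(\frac{d\Phi}{dy}-u_1\Big)dy\le\Big(1-\frac{u_1}{u_2}\Big)\big(\Phi(u_2)-\Phi(u)\big).$$

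Let $d=\sin^2\varphi_1-\sin^2\varphi_2$. Since $1-z\le\lambda(1-z^{1+c})$ on $[0,1]$, the first factor is at most $\lambda d/\cos^2\varphi_2$. The second factor is

$$\frac{\sin^2\varphi-\sin^2\varphi_2}{1+c}\le\frac{d}{\sin^2\varphi_1}\cdot\frac{\sin^2\varphi}{1+c}.$$

Moreover $d=\sin(\varphi_1-\varphi_2)\sin(\varphi_1+\varphi_2)\le2(\varphi_1-\varphi_2)\sin\varphi_1\cos\varphi_2$. Thus

$$a_3(J)\le4\lambda\,(\varphi_1-\varphi_2)^2\,\mu((u_1,u_2)).$$

By Hölder's inequality and (3.1), these cells contribute at most $(\pi^2\lambda F_+)^{1/3}$. Both sides together contribute at most $(4\pi^2\lambda\int H)^{1/3}$. Finally, $16^{1/3}+(4\pi^2)^{1/3}<6$. ∎

For a cell $J$ let $B_j(J)$ be the supremum of $\sum a_j(J')^{1/3}$ over all finite subdivisions of $J$ into cells $J'$. Applying Lemma 1 to refinements of a design $P\supset P_0$ with hat $h$, we get

$$\sum_JB_j(J)\le6\Big(\lambda\int_Dh\Big)^{1/3}\le B_0:=6(\lambda\alpha_0F)^{1/3}.\tag{3.3}$$

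## 4. THE AREAS OF SMALL CELLS

Call a compact set $S\subset D$ *regular* if $\theta$ is positive and continuous on $S$ and

$$g'(z)=g'(x)+g''(x)(z-x)+o(|z-x|)\quad\text{uniformly for }x\in S.$$

By the theorems of Egorov and Lusin, there are regular sets with $I(D\setminus S)$ arbitrarily small. On $[0,1]$ define

$$w_1(v)=12\min(v,1-v)^2,\qquad w_2(v)=12v(1-v),\qquad w_3(v)=12\min(v,1-v).$$

Note that $\int_0^1w_j=j$.

LEMMA 2: Let $g'$ be differentiable at $x\in[p,p+\Delta]$, and let $0\le v_1<v<v_2\le1$ and $\ell=v_2-v_1$. As $\Delta\to0$, the gap $e_j$ of the cell $(p+\Delta v_1,p+\Delta v_2)$ at the point $p+\Delta v$ is

$$\Delta^2\Big[\theta(x)\,\ell^2\,w_j\Big(\frac{v-v_1}{\ell}\Big)+o(1)\Big].$$

The error is uniform in $p,v_1,v,v_2$, and also in $x$ on a regular set.

Proof: On $[p,p+\Delta]$ the function $g$ differs from its quadratic Taylor polynomial at $x$ by $o(\Delta^2)$, and the slopes differ by $o(\Delta)$. So all tangents and chords differ from those of the polynomial by $o(\Delta^2)$. For the polynomial the gap on the transformed scale is $-g''(x)\Delta^2\ell^2w_j/24$. Transforming back multiplies it by $f(x)^{1-c}+o(1)$. ∎

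In particular, for $x$ in the closure of $J$,

$$a_j(J)=(j\theta(x)+o(1))\,|J|^3\qquad(|J|\to0).\tag{4.1}$$

For smooth densities this is the expansion of (6). The area of a cell is at least that of any subcell. So for each regular $S$ there are $b_S,\delta_S>0$ such that

$$a_j(J)\ge b_S\min(|J|,\delta_S)^3\quad\text{whenever }J\text{ meets }S.\tag{4.2}$$

The next lemma is a weighted form of the description of affine length by circumscribed triangles; compare Ludwig (11).

LEMMA 3: Fix $j\in\{1,2,3\}$. As $A_j(P)\to0$, uniformly over designs $P\supset P_0$,

$$\sum_J\big|a_j(J)^{1/3}-j^{1/3}I(J)\big|\to0\qquad\text{and}\qquad\sum_J\big|B_j(J)-j^{1/3}I(J)\big|\to0.$$

Proof: Take any sequence of such designs with $A_j\to0$. By (4.2) the cells meeting a regular set shrink uniformly. It follows that $\max_JI(J)\to0$.

Choose a compact interval $K\subset D$ outside which $h_0$ and $\theta^{1/3}$ have small integrals. By Lemma 1 the cells outside $K$ contribute little to the first sum. The at most two cells containing an end point of $K$ contribute $o(1)$.

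For a cell $J=(p,p')\subset K$, the triangle between the chord and the tangents of $g$ has area at most $|J|^2(g'(p)-g'(p'))/8$. On $J$ hat and squeeze lie between $\min_Kf$ and $\sup h_0$. Hence

$$a_j(J)\le C_K|J|^2\big(g'(p)-g'(p')\big).$$

Let $U$ be the union of these cells, and let $\beta$ equal $a_j(J)^{1/3}/|J|$ on each of them. The last inequality shows that $\int_U\beta^3$ stays bounded. So the functions $\mathbf 1_U(\beta-(j\theta)^{1/3})$ are uniformly integrable on $K$.

They also tend to zero almost everywhere. Let $g'$ be differentiable at $x$, and let $x$ belong to none of the designs. Along a subsequence in which the cell of $x$ shrinks, use (4.1). Along a subsequence in which its length is bounded below, $\beta(x)\to0$, and (4.2) with $S=\{x\}$ rules out $\theta(x)>0$. Thus the functions tend to zero in $L^1$, which proves the first statement.

For the second, apply the first to refinements that nearly attain all the suprema $B_j(J)$. ∎

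## 5. ASYMPTOTICS OF THE ADAPTIVE POINTS

Fix a rule $k\in\{1,3\}$. We run the sampler in continuous time, using a Poisson process of unit intensity on $D\times(0,\infty)\times(0,\infty)$. A point $(x,u,t)$ is used as a proposal at time $t$ if $u$ lies below the current hat at $x$. Successive proposals are uniform below the current hat, so this is the sampler of Section 2.

The accepted points are exactly those below $f$. The time $\tau_n$ of the $n$-th acceptance is therefore the $n$-th point of a Poisson process of rate $F$, and $\tau_n/n\to1/F$ almost surely. Design points are added with intensity $e_k(x)\,dx\,dt$. Given the present design, different cells evolve independently.

We write $P(t)$ for the design at time $t$, and $A_j(t,W)$ for the integral of its gap $e_j$ over $W$. We omit $W$ when $W=D$.

### 5.1 A Bound for Every Sample Size

LEMMA 4: Start from a design $P\supset P_0$. Let $W$ be a union of its cells and let $B$ be the sum of $B_k(J)$ over these cells. Then, with the sum taken over the cells of $P(t)$ in $W$,

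$$\mathbf E\sum_Ja_k(J)^2\le B\,(5/t)^{5/3},\qquad\mathbf E\,A_k(t,W)\le B\,(5/t)^{2/3}.$$

Proof: A cell of area $a=a_k(J)$ splits at rate $a$, and the new point has density proportional to $e_k$. So the fraction $\xi$ of the old area that lies to the left of the new point is uniform on $(0,1)$. The two new cells have areas at most $\xi a$ and $(1-\xi)a$.

As $\mathbf E[\xi^2+(1-\xi)^2]=2/3$, the Lipschitz function $y(t)=\mathbf E\sum a^2$ satisfies $y'\le-\frac13\mathbf E\sum a^3$ almost everywhere. We always have $\sum a^{1/3}\le B$, so Hölder's inequality gives

$$y\le B^{3/8}\Big(\mathbf E\sum a^3\Big)^{5/8},\qquad\mathbf E\sum a\le B^{3/5}y^{2/5}.$$

The first inequality yields $(y^{-3/5})'\ge B^{-3/5}/5$ as long as $y>0$, and hence the first claim. The second inequality then gives the second claim. ∎

THEOREM 2: There is a constant $C$, depending only on $c$, such that for both rules, all $f$ and $P_0$ as in Section 2, and all $n\ge1$,

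$$\mathbf E\,N_n\le N_0+C\,(n^{1/3}+\log\alpha_0).$$

For fixed $f$ and $P_0$ the sequence $N_n/n^{1/3}$ is bounded in $L^2$.

Proof: By Lemma 4 and (3.3), $\mathbf EA_k(t)\le bt^{-2/3}$ with $b=18(\lambda\alpha_0F)^{1/3}$. Put $Y=N_n-N_0$. The area $A_k$ is nonincreasing, and the conditional mean of $(\tau_n-t)^+$ at time $t$ is at most $n/F$. Taking $t=n/F$ we get

$$\mathbf EY=\mathbf E\int_0^{\tau_n}A_k(t')\,dt'\le3bt^{1/3}+bt^{-2/3}\,\frac nF=72(\lambda\alpha_0n)^{1/3}.\tag{5.1}$$

After each added point, the same number bounds the conditional mean of the number of points still to be added. Hence $\mathbf E\binom Y2\le72^2(\lambda\alpha_0n)^{2/3}$, which gives the $L^2$ bound.

To improve the dependence on $\alpha_0$, divide the beginning of the run into phases. While the hat has area $\Lambda>4F$, run for the time $t$ defined by $18(\lambda\Lambda)^{1/3}t^{-2/3}=\Lambda/8$. The expected number of points added in such a phase is at most $54(\lambda\Lambda t)^{1/3}=648\sqrt\lambda$.

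By Markov's inequality, with probability at least $1/2$ the phase ends with hat area at most $F+\Lambda/4\le\Lambda/2$. So the expected number of phases is at most $2\log_2\alpha_0$. After the last phase apply (5.1) with $\alpha_0$ replaced by 4. ∎

### 5.2 The Limit Theorem

Lemma 2 suggests the following model. Start with the unit interval. Let each interval of length $\ell$ split at rate $\ell^3$, at a relative position with density $w_k/k$. Let $M(\tau)$ be the expected sum of the cubes of the lengths at time $\tau$, and put

$$\psi_k(z)=1-\frac2k\int_0^1v^zw_k(v)\,dv.$$

Explicitly,

$$\psi_3(z)=1-\frac{8-2^{2-z}}{(z+1)(z+2)},\qquad\psi_1(z)=1-\frac{12}{(z+1)(z+2)}\Big(\frac4{z+3}-2^{-z}\Big).$$

The splitting law is non-arithmetic and preserves total length, and $\psi_k$ is finite for $z\ge0$. Theorem 3 of Bertoin and Gnedin (2), with $\alpha=\beta=3$ and $\beta^*=1$ in their notation, therefore states that

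$$R(\tau):=\tau^{2/3}M(\tau)\to\frac{\gamma_k}3,\qquad\text{where}\qquad\gamma_k=\frac{\Gamma(2/3)}{\psi_k'(1)}\prod_{i=1}^\infty\frac{\psi_k(3i)}{\psi_k(3i+1)}.\tag{5.2}$$

For a cell $J$ let $m_j(J,t)$ be the expected value of $A_j(t,J)$ when $J$ is a cell of the design at time zero.

LEMMA 5: Let $S$ be regular and $L<\infty$. As $t\to\infty$, uniformly over $x\in S$ and cells $J\ni x$ with $t|J|^3\le L$,

$$t^{2/3}m_j(J,t)=|J|\,\theta(x)^{1/3}\Big[jk^{-2/3}R\big(k\theta(x)\,t|J|^3\big)+o(1)\Big].$$

Proof: Map $J$ to $(0,1)$ and multiply time by $\Delta^3$, where $\Delta=|J|$. By Lemma 2, the intensity for a new point differs by $o(1)$ from that of the model run at speed $k\theta(x)$. This is uniform in the position and in the current subdivision. Driven by the same Poisson process, the two processes therefore agree up to time $L$ with probability $1-o(1)$.

Again by Lemma 2, $\Delta^{-3}A_j(t,J)$ is bounded and differs by $o(1)$ from $j\theta(x)$ times the sum of the cubes of the rescaled lengths. Thus $m_j(J,t)=\Delta^3[j\theta(x)M(k\theta(x)t\Delta^3)+o(1)]$, which is the claim. ∎

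We can now prove the main result.

THEOREM 3: Let $f$ and $P_0$ be as in Section 2 and use rule $k\in\{1,3\}$. Then, almost surely and in $L^1$,

$$\frac{N_n}{n^{1/3}}\to\gamma_k\Big(\frac kF\Big)^{1/3}I.\tag{5.3}$$

If $I>0$, then almost surely the empirical distribution of $P_n$ converges weakly to the distribution with density $\tilde v$, and

$$N_n^2\,A_j(P_n)\to\kappa_k\,j\,I^3\quad\text{for }1\le j\le k,\qquad\text{where }\kappa_k=\gamma_k^3/3.\tag{5.4}$$

Proof: Fix an open interval $W\subset D$ and $j\le k$, so that $e_j\le e_k$. Put $d_j=jk^{-2/3}\gamma_k/3$. The main task is to show that almost surely

$$t^{2/3}A_j(t,W)\to d_j\,I(W).\tag{5.5}$$

*Step 1: Concentration.* For $0<\eta\le1$ let $Z(t)$ be the conditional mean of $A_j((1+\eta)t,W)$, given the process up to time $\eta t$. Conditionally, this area is a sum of independent terms, one for each cell $J$ of $P(\eta t)$. The term of $J$ lies in $[0,a_k(J)]$. Lemma 4 gives

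$$\mathbf E\Big[t^{4/3}\big(A_j((1+\eta)t,W)-Z(t)\big)^2\Big]\le B_0(5/\eta)^{5/3}\,t^{-1/3}.$$

The right hand side is summable along $t=(1+\eta)^i$, $i=1,2,\dots$. Along this sequence we therefore have, almost surely,

$$t^{2/3}\big(A_j((1+\eta)t,W)-Z(t)\big)\to0.\tag{5.6}$$

Now take $\eta=1$, $j=k$ and $W=D$. Lemma 4 and (3.3) give $Z(t)\le B_0(5/t)^{2/3}$. As $A_k$ is nonincreasing, there is a nonrandom $C_1$ such that almost surely

$$A_k(t)\le C_1t^{-2/3}\quad\text{for all large }t.\tag{5.7}$$

The number of points added in $W$ is a counting process with compensator $\int_0^tA_k(t',W)\,dt'$. By the strong law for counting processes, almost surely

$$|P(t)\cap W|=(1+o(1))\int_0^tA_k(t',W)\,dt'+O(1).\tag{5.8}$$

So with a nonrandom $C_2$, the design $P(t)$ almost surely has at most $C_2t^{1/3}$ cells for all large $t$.

*Step 2: The conditional mean.* Let $0<\varepsilon<1$ and choose a regular $S$ with $I(D\setminus S)<\varepsilon$. By (5.2) there is an $L_0$ such that

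$$|R(k\theta(x)L)-\gamma_k/3|<\varepsilon\qquad\text{for }x\in S,\ L\ge L_0.$$

We will choose $\eta\le\varepsilon$ and $L_1>L_0$ below. Call a cell $J$ of $P(\eta t)$ *good* if it lies in $W$, meets $S$, and satisfies $L_0\le t|J|^3\le L_1$. Let $G$ be the union of the good cells, and let $U$ be the union of the other cells that meet $W$.

We first show that $I(U)$ is small. By (4.2) and (5.7), the maximal length of the cells meeting $S$ tends to zero. For large $t$, the cells in $U$ that meet $S$ are of three kinds.

- At most two contain an end point of $W$. Their length is $o(1)$.
- Those with $t|J|^3<L_0$ number at most $C_2(\eta t)^{1/3}$. Their total length is at most $C_2(\eta L_0)^{1/3}$.
- Those with $t|J|^3>L_1$ satisfy $a_k(J)\ge b_S|J|(L_1/t)^{2/3}$. By (5.7) their total length is at most $C_1b_S^{-1}(\eta L_1)^{-2/3}$.

The function $\theta$ is bounded on $S$. Choosing first $\eta$ small and then $L_1$ large, both nonrandom, we obtain $\limsup I(U)\le2\varepsilon$ almost surely. Note that $|I(G)-I(W)|\le I(U)$.

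By Lemmas 4 and 3, the contribution of $U$ to $t^{2/3}Z(t)$ is at most

$$5^{2/3}\sum_{J\subset U}B_k(J)=5^{2/3}k^{1/3}I(U)+o(1).$$

In each good cell choose a point $x_J\in S$. By Lemma 5 the good cells contribute

$$\big(d_j+O(\varepsilon)+o(1)\big)\sum_{J\subset G}|J|\,\theta(x_J)^{1/3}.$$

By (4.1) the last sum is $(1+o(1))\sum_{J\subset G}(a_k(J)/k)^{1/3}$, and by Lemma 3 this is $I(G)+o(1)$. Altogether, almost surely,

$$\limsup_{t\to\infty}\big|t^{2/3}Z(t)-d_jI(W)\big|=O(\varepsilon),$$

with a constant that depends only on $I$.

Combine this with (5.6), and use the monotonicity of $A_j(t,W)$ between the times $(1+\eta)^i$. As $\eta\le\varepsilon$, all limit points of $t^{2/3}A_j(t,W)$ are within $O(\varepsilon)$ of $d_jI(W)$. Letting $\varepsilon\to0$ along a sequence proves (5.5).

*Step 3: Conclusion.* From (5.5) and (5.8),

$$t^{-1/3}|P(t)\cap W|\to\gamma_kk^{1/3}I(W).$$

Almost surely this holds simultaneously for $W=D$ and for all intervals with rational end points. Put $t=\tau_n\sim n/F$. We obtain (5.3) almost surely, and for $I>0$ the convergence of the empirical distribution. Multiplying (5.5) by $t^{-2/3}|P(t)|^2$ gives (5.4). Convergence in $L^1$ follows from the $L^2$ bound of Theorem 2. ∎

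The restriction $j\le k$ is necessary. Under rule 1 no point is ever added where the hat is exact, so the squeeze need not improve there.

Theorems 1 and 3 together give the sharp form of the cube root law.

COROLLARY: Under rule 3, for every $f$ and $P_0$ as in Section 2, almost surely

$$\lim_{n\to\infty}\frac{N_n}{n^{1/3}}\le\gamma_3\Big(\frac{\pi^2}{2(1+c)}\Big)^{1/3}.$$

Equality holds exactly for the densities (3.2), up to location, scale and a constant factor.

## 6. OPTIMAL AND NESTED DESIGNS

To read $\kappa_k$ as a loss factor, we need the area formula of (6) for all our densities and with arbitrary designs as competitors. The unweighted analogue for general convex curves is due to Ludwig (11).

We also determine how much of the loss is forced on any method that never discards a point. Its designs form a *nested sequence* $P^{(1)}\subset P^{(2)}\subset\cdots$ with $|P^{(N)}|=N$. The answer is the constant

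$$\kappa_*=\frac3{8(\log2)^3}.$$

Li (10) found this constant for asymptotically scale-invariant multi-resolution quantizers of a uniform source. The sequence that attains it is that of de Bruijn and Erdős (5). No invariance is assumed here. Both problems are reduced to the unit interval by the following lemma.

LEMMA 6: Let $I>0$. There are increasing designs $Q_N\supset P_0$ with $|Q_N|=o(N)$ such that, for $j=1,2,3$ and uniformly over all designs $P\supset Q_N$,

$$A_j(P)^{1/3}=\Big(j\sum_JI(J)^3\Big)^{1/3}+o(N^{-2/3}).$$

Proof: Let $\delta>0$ be small. Starting from $P_0$, repeatedly split every cell with $a_3>\delta$ at the point that halves the area between hat and squeeze. A new cell has at most half the area of its parent. So the cells that occur with area in $(2^i\delta,2^{i+1}\delta]$ are disjoint, and by (3.3) there are at most $B_0(2^i\delta)^{-1/3}$ of them. Summing over $i\ge0$ shows that the procedure stops after $O(\delta^{-1/3})$ splits.

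Add the dyadic quantiles of $\tilde v$, up to the first level at which they cut $D$ into intervals with $I(J)\le\delta^{1/3}$. The resulting design $Q(\delta)$ has $O(\delta^{-1/3})$ points and increases as $\delta$ decreases.

Let $P\supset Q(\delta)$. The vectors $\mathbf a=(a_j(J)^{1/3})_J$ and $\mathbf b=(j^{1/3}I(J))_J$ have entries $O(\delta^{1/3})$, and $A_j(P)\le B_0\delta^{2/3}$. By Lemma 3,

$$\|\mathbf a-\mathbf b\|_3\le\|\mathbf a-\mathbf b\|_\infty^{2/3}\,\|\mathbf a-\mathbf b\|_1^{1/3}=o(\delta^{2/9}).$$

Take $Q_N=Q(\delta_N)$, where $\delta_N$ decreases and $N^3\delta_N\to\infty$ sufficiently slowly. ∎

THEOREM 4: Let $f$ be as in Section 2 with $I>0$, and let $j\in\{1,2,3\}$. Then

$$\lim_{N\to\infty}N^2\inf_{|P|=N}A_j(P)=jI^3.$$

Every nested sequence satisfies

$$\limsup_{N\to\infty}N^2A_j(P^{(N)})\ge\kappa_*\,jI^3,$$

and there is a nested sequence with $N^2A_j(P^{(N)})\to\kappa_*\,jI^3$ for all three $j$.

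Proof: The distribution function of $\tilde v$ maps a cell $J$ to a subinterval of $[0,1]$ of length $\ell=I(J)/I$. Adding $Q_N$ to a design does not increase $A_j$, preserves nestedness, and changes the number of points by $o(N)$. By Lemma 6 and monotonicity in $N$, it is therefore enough to study the sum $\Sigma_N=\sum\ell^3$ for $N$ points in $[0,1]$. Its minimum is $(N+1)^{-2}$, which proves the first statement.

Now insert points one after the other, and suppose that $\kappa=\limsup N^2\Sigma_N$ is finite. Let the $i$-th point divide an interval of length $\ell$ in the ratio $v:(1-v)$, where $v=0$ for a repeated point. It lowers $\Sigma$ by $3\ell^3v(1-v)$. It raises the entropy $-\sum\ell\log\ell$ of the partition by $z_i=\ell\,\mathrm h(v)$, where

$$\mathrm h(v)=-v\log v-(1-v)\log(1-v).$$

The inequality $\mathrm h(v)\le(4v(1-v))^{1/\log4}\log2$ of Topsøe (14) implies $\mathrm h(v)^3\le4v(1-v)(\log2)^3$. So $\Sigma$ drops by at least $2\kappa_*z_i^3$, and $\Sigma_N\ge2\kappa_*\sum_{i>N}z_i^3$. Hence, as $m\to\infty$,

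$$(\kappa+o(1))\log m\ge\sum_{N=1}^mN\Sigma_N\ge\kappa_*\sum_{i=2}^mi(i-1)z_i^3.\tag{6.1}$$

By Jensen's inequality, $\sum_{i\le m}z_i\ge-\frac12\log\Sigma_m\ge\log m-O(1)$. Hölder's inequality then gives

$$\sum_{i=2}^mi(i-1)z_i^3\ge\Big(\sum_{i=2}^mz_i\Big)^3\Big(\sum_{i=2}^m\frac1{\sqrt{i(i-1)}}\Big)^{-2}\ge(1-o(1))\log m.$$

Together with (6.1) this shows $\kappa\ge\kappa_*$.

For the last statement take the fractional parts of $\log_23,\log_25,\log_27,\dots$. The first $N-1$ of them cut $[0,1]$ into intervals of lengths $\log_2(1+1/i)$, $N\le i<2N$. Thus

$$N^2\Sigma_{N-1}\to(\log2)^{-3}\int_1^2x^{-3}dx=\kappa_*.$$

Each of the $o(N)$ points of $Q_N$ lowers this sum by $O(N^{-3})$, so these points do not affect the limit. ∎

## 7. NUMERICAL VALUES

We have $\psi_3'(1)=\frac56-\frac13\log2$ and $\psi_1'(1)=\frac43-\log2$. Evaluating the product in (5.2) gives $\gamma_3\approx1.774$ and $\gamma_1\approx1.715$. Table 1 shows the resulting loss factors. Their square roots say how many times more points are needed to reach the same area. All entries in both tables are limits computed from the theorems, not results of simulations.

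Table 1: Limit of the area divided by the minimal area for the same number of points, for any density with $I>0$.

| Choice of points | Areas | Area factor | Factor for number of points |
|---|---|---|---|
| Optimal | $A_1,A_2,A_3$ | 1 | 1 |
| Best nested sequence | $A_1,A_2,A_3$ | 1.126 | 1.06 |
| Adaptive, rule 1 | $A_1$ | 1.68 | 1.30 |
| Adaptive, rule 3 | $A_1,A_2,A_3$ | 1.86 | 1.36 |

Replacing a large design produced by rule 3 with an optimal design of the same size saves the fraction $1-1/\kappa_3\approx0.46$ of all later evaluations. This agrees with the experience reported in (6).

Table 2: The constant in the cube root law for rule 3. The last row for each $c$ is the worst case.

| $c$ | Distribution | $I^3/F$ | $\lim N_n/n^{1/3}$ |
|---|---|---|---|
| $0$ | Exponential | $0$ | 0 |
| $0$ | Gamma(3/2) | $\sqrt3\,\pi/8$ | 2.25 |
| $0$ | Gamma(3) | $9/8$ | 2.66 |
| $0$ | Normal | $\sqrt3\,\pi/4$ | 2.83 |
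| $0$ | Raised cosine | $\pi^2/6$ | 3.02 |
| $-1/2$ | Exponential | $9/16$ | 2.11 |
| $-1/2$ | Cauchy | $\pi^2/12$ | 2.40 |
| $-1/2$ | Student's $t_3$ | $\pi^2/3$ | 3.81 |

In particular, no log-concave density has a limit more than seven percent above that of the normal distribution.

## 8. CONCLUSIONS

For every $T_c$-concave density with $c>-1$ and $I>0$, adaptive rejection sampling finds the asymptotically optimal distribution of design points, although it never computes a second derivative. Its whole asymptotic loss comes from the random spacing of the points, and it is the same for all these densities. Only a small part of this loss is forced by keeping old points. The number of evaluations follows a cube root law with an explicit constant, whose largest value over the log-concave family is about 3.02.
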